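# On multi-step extreme expectile estimation in GARCH models: universal bias and optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of dynamic extreme expectile estimation concerns the next day's loss, whereas capital is set against losses accumulated over $h$ days. We study the conditional expectile and Expected Shortfall of the $h$-day loss in a finite-variance GARCH(1,1) model whose innovations have two power tails with a common index $\gamma<1/2$. With $n$ observations, the tail probability is $n^{-\tau+o(1)}$, the horizon is $h=n^{o(1)}$, and the coefficients and volatilities are assumed to be estimated at the rate $n^{-1/2+o(1)}$.

For $h\ge2$ and asymptotically Pareto tails, we prove that filtered historical simulation returns the true value times $\Phi_h(\tau)^\gamma+o_{\mathbb P}(1)$, where $\Phi_h$ is explicit and model-free. Resampling alone is thus consistent if and only if $\tau\le1$ or $h\to\infty$, and for fixed $h>\tau$ a deterministic change of level removes its bias. Under a second-order condition, we obtain the limit distribution of Pareto-extrapolated simulation at fixed horizons. Finally, we find the exact exponent of the local minimax rate over Hall–Welsh-type classes and attain it with an automatic estimator. Once $h$ is at least of order $\log n$, this exponent exceeds the classical Hall–Welsh exponent, and it can equal $1/2$ far beyond the range of the sample.

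**Keywords:** Bias reduction, Expectiles, Extrapolation, Filtered historical simulation, GARCH, Heavy tails, Minimax rates.

## 1 Introduction

Let $S$ be an integrable loss, with stop-loss transform $\Pi(x)=\mathbb E(S-x)_+$. For $0<p<1/2$, its expectile $\xi$ of level $1-p$ (Newey and Powell, 1987) and its Expected Shortfall (Rockafellar and Uryasev, 2002) are determined by
$$\xi-\mathbb ES=\frac{1-2p}{p}\,\Pi(\xi),\qquad \mathrm{ES}=\min_{x\in\mathbb R}\Big\{x+\frac{\Pi(x)}p\Big\}.\tag{1}$$
Both risk measures are coherent, and the expectile is also elicitable (Ziegel, 2016). When $p$ is of order $1/n$ or smaller, they are estimated by extrapolating along a Pareto tail.

Girard et al. (2022) showed how to correct the bias of this extrapolation automatically, and applied their method to GARCH residuals to forecast tomorrow's extreme expectile. Daouia et al. (2024) refined the associated inference. Theory for residual-based extreme value estimators is given by Chan et al. (2007) and Girard et al. (2021). It applies one step ahead, where the risk measure is the volatility times a risk measure of the innovation.

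This factorisation fails over several days, because each shock changes the later volatilities. Practitioners therefore simulate paths, using either the residuals themselves (Barone-Adesi et al., 1999) or residuals with fitted tails (McNeil and Frey, 2000). Others rescale the one-day figure (Cotter, 2011); see Gerlach et al. (2025) for a recent simulation method. To our knowledge, the bias of these simulation methods at extreme levels and the best attainable accuracy are both unknown.

We address these questions in three steps, under the conditions of Section 3.1. First, we compute the asymptotic bias of residual resampling, and show that at a fixed horizon $h>\tau$ it can be removed without estimating any tail parameter. Second, we find the limit distribution of the estimator with fitted tails at a fixed horizon. The error inherited from the tail index estimator shrinks geometrically with $h$. Third, we determine the optimal rate exponent as a function of level and horizon, and construct a data-driven estimator attaining it. The common explanation is that an extreme multi-day loss is typically produced by several shocks, each much less extreme than the loss itself.

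Several ingredients are classical. Products of Pareto-type variables have logarithmic factors in their tails (Jessen and Mikosch, 2006). Large deviations of stochastic recursions at logarithmic horizons are studied by Buraczewski et al. (2016). The stationary tail exponent of a GARCH process is identified in Mikosch and Stărică (2000) and estimated from residuals by Berkes et al. (2003). The closest statistical work concerns sums of independent variables. Feuerverger (1989) analyses empirical saddlepoint approximations, and Huang et al. (2023) study how unobserved input tails affect rare-event probabilities.

Section 2 describes the framework and the existing estimators, Section 3 contains the results, and Section 4 discusses their scope. Volatility estimation and all proofs are in the Supplementary Material.

## 2 State of the art on dynamic extreme expectile estimation

The daily losses follow the model
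$$Y_t=\sigma_t\varepsilon_t,\qquad \sigma_{t+1}^2=c+aY_t^2+b\sigma_t^2,\qquad a,b,c>0.\tag{2}$$
The $\varepsilon_t$ are independent with a centred law $F$, and $a\,\mathbb E\varepsilon^2+b<1$. The initial value $\sigma_1>0$ is independent of $(\varepsilon_t)_{t\ge1}$ and has a fixed law with finite variance. This covers the stationary solution. The scale of $F$ may be fixed by any identifiability convention.

Our target $R$ is the expectile or the Expected Shortfall, at level $1-p$, of $Y_{n+1}+\dots+Y_{n+h}$ given the past. Unless one is specified, statements about $R$ hold for both. We often drop the index in $p=p_n$ and $h=h_n$.

**One step ahead** Here $R$ is $\sigma_{n+1}$ times the risk measure of $\varepsilon$. Suppose that $\varepsilon$ has tail index $\gamma$, and that an estimator based on $k$ top observations satisfies $\sqrt k(\overline\gamma-\gamma)\xrightarrow{d}\Gamma$. In Theorem 2 of Girard et al. (2022), the relative error of the extrapolated expectile is asymptotically distributed as
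$$\frac{\log(k/(np))}{\sqrt k}\,\Gamma.\tag{3}$$
With second-order parameter $\rho<0$, the optimal rate for the tail index has exponent $-\rho/(1-2\rho)$ (Hall and Welsh, 1984).

**Several steps ahead** Let $\widehat a,\widehat b,\widehat c,\widehat\sigma_t$ be estimates, and let $\widehat F$ be the empirical law of the residuals $Y_t/\widehat\sigma_t$, $1\le t\le n$. Given a law $G$, run (2) for $h$ days from $\widehat\sigma_{n+1}$, with the estimated coefficients and independent innovations drawn from $G$. Write $\widehat R_p(G)$ for the risk measure of the resulting total loss. *Filtered historical simulation* (FHS) is the estimator $\widehat R_p(\widehat F)$. It never uses a shock larger than those observed.

## 3 Automatic bias reduction and optimal rates over several days

### 3.1 Rationale for our methods

Throughout, $0<\gamma<1/2$ and $\alpha=1/\gamma$. For $\rho\le0$, let $\mathcal H(\gamma,\rho,B)$ be the class of centred laws for which there are $l_+,l_-\in[-B,B]$ with
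$$\big|\log\big(z^\alpha\,\mathbb P(\pm\varepsilon>z)\big)-l_\pm\big|\le Bz^{\alpha\rho}\quad\text{for all }z\ge1.$$
For $\rho<0$ this is a Hall–Welsh-type condition on both tails. For $\rho=0$ it only says that the tails are of order $z^{-\alpha}$. We use the following conditions.

**(P)** $z^\alpha\,\mathbb P(\pm\varepsilon>z)\to C_\pm\in(0,\infty)$ as $z\to\infty$.

**(L)** $\log(1/p)/\log n\to\tau\in(0,\infty)$, $h/\log n\to\eta\in[0,\infty]$, and $\log h=o(\log n)$.

**(V)** There is a deterministic $\omega_n=n^{-1/2+o(1)}$ such that, with probability tending to 1, all of $\widehat a/a$, $\widehat b/b$, $\widehat c/c$ and $\widehat\sigma_t/\sigma_t$ ($1\le t\le n+1$) lie in $[1-\omega_n,1+\omega_n]$.

Condition (P) holds in $\mathcal H(\gamma,\rho,B)$ when $\rho<0$, and it implies membership of some $\mathcal H(\gamma,0,B)$. Appendix A derives (V) from root-$n$ consistency of the coefficient estimators.

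Set $A=(a\varepsilon^2+b)^{1/2}$ and $m(s)=\mathbb EA^s$. The function $m$ is log-convex, with $m(0)=1$, $m(2)<1$, and $m(s)\to\infty$ as $s\uparrow\alpha$. There is therefore a unique $\kappa\in(2,\alpha)$ with $m(\kappa)=1$. With the convention $\infty\cdot0=0$, define
$$\Lambda(s)=\max(0,\log m(s)),\qquad J(y)=\sup_{1\le s<\alpha}\{sy-\eta\Lambda(s)\}.\tag{4}$$
The function $J$ is convex, increasing and $\alpha$-Lipschitz. It equals $y$ for $y\le0$, and has slope at least $\kappa$ for $y>0$. Let $y_\tau>0$ solve $J(y_\tau)=\tau$. When $\eta=0$ we have $J(y)=\alpha y$ for $y\ge0$, so that $y_\tau=\gamma\tau$.

**Proposition 1.** *If $F\in\mathcal H(\gamma,0,B)$ and (L) holds, then $R=n^{y_\tau+o_{\mathbb P}(1)}$. If moreover (P) holds and $h\ge2$ is fixed, the conditional expectile is*
$$\sigma_{n+1}\left(\frac{D_h\,[\gamma\log(1/p)]^{h-1}}{p}\right)^{\gamma}(1+o_{\mathbb P}(1)),$$
*where $D_h=C_+K^{h-1}/[(\alpha-1)(h-1)!]$ and $K=\alpha a^{\alpha/2}(C_++C_-)$.*

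In particular, no constant factor such as $\sqrt h$ or $h^\gamma$ converts one-day extreme risk into $h$-day extreme risk.

The proof shows that, at a fixed horizon, the logarithm of an extreme loss is shared among the $h$ shocks like a uniform point $Z$ on the simplex $\{z_i\ge0,\ \sum_{i=1}^hz_i=1\}$. Shock $i$ then has size about $n^{\gamma\tau Z_i}$, while the largest residual has size about $n^\gamma$. FHS should thus reproduce the proportion
$$\Phi_h(\tau)=\mathbb P\Big(\max_iZ_i\le\frac1\tau\Big)=\sum_{j=0}^h(-1)^j\binom hj\Big(1-\frac j\tau\Big)_+^{h-1}$$
of the relevant paths. The second equality is the largest spacing formula of Fisher (1929). The function $\Phi_h$ equals 1 on $(0,1]$, lies strictly between 0 and 1 on $(1,h)$, and vanishes on $[h,\infty)$.

### 3.2 The bias of filtered historical simulation and its correction

**Theorem 1.** *Assume (P), (L) and (V), with $h_n\ge2$. Then*
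$$\frac{\widehat R_p(\widehat F)}{R}-\Phi_{h_n}(\tau)^\gamma\xrightarrow{\mathbb P}0.$$
*In particular, FHS is consistent if and only if $\tau\le1$ or $h_n\to\infty$. If $h$ is fixed and $h>\tau$, then*
$$\frac{\widehat R_{p^\circ}(\widehat F)}R\xrightarrow{\mathbb P}1,\qquad\text{where }\ p^\circ=p\,\Phi_h\Big(\frac{\log(1/p)}{\log n}\Big).$$

At $p=1/n$, where empirical one-day estimates are inconsistent, FHS is therefore already consistent over two days. With the corrected level it reaches every $p=n^{-\tau}$ with $\tau<h$. The correction involves no tail index, threshold or second-order parameter.

### 3.3 Extrapolated estimators and their asymptotic properties

Let $t_+$ and $-t_-$ be the $(k+1)$th largest and smallest residuals. Define $F^\star$ from $\widehat F$ by replacing the $k$ largest residuals with the Pareto tail $(k/n)(z/t_+)^{-1/\overline\gamma}$, $z\ge t_+$, and likewise on the left. Then $\widehat R_p(F^\star)$ is a Pareto version of the multi-day estimator of McNeil and Frey (2000).

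**Theorem 2.** *Let $F\in\mathcal H(\gamma,\rho,B)$ with $\rho<0$, fix $h\ge2$, and assume (L) and (V). Let $k=n^{1-\vartheta+o(1)}$, with $0<\vartheta<\min(1,\tau)$ and $\sqrt k\,(n/k)^\rho=O(1)$. If $\sqrt k(\overline\gamma-\gamma)\xrightarrow d\Gamma$, then*
$$\frac{\sqrt k}{\log(k/(np))}\left(\frac{\widehat R_p(F^\star)}R-1\right)\xrightarrow d\Big(1-\frac\vartheta\tau\Big)^{h-1}\Gamma.$$

Compared with (3), both the asymptotic bias and the asymptotic standard deviation are multiplied by $(1-\vartheta/\tau)^{h-1}$. For $k\approx\sqrt n$ and $p=1/n$, each additional day halves them.

### 3.4 Choice of the intermediate level and optimal rates

We now select $k$ from the data, in the spirit of the sequential rule of Drees and Kaufmann (1998). Let $z_1\ge z_2\ge\cdots$ be the positive residuals. Take the largest $\widehat k$ for which some $(l,g)\in\mathbb R\times[0,1/2]$ satisfies
$$|\log z_i-l-g\log(n/i)|\le\sqrt{(\log n)/i}\qquad\text{for all }1\le i\le\widehat k,\tag{5}$$
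and take the lexicographically smallest such pair. In the quantile function of $\widehat F$, replace the value at $1-u$ by $e^lu^{-g}$ for $u<\widehat k/n$. Treat the negative residuals symmetrically. Call the resulting function $\widetilde Q$, and let $\widetilde F$ be the law of $\widetilde Q(U)$ for $U$ uniform on $(0,1)$. This law depends on the residuals only.

The optimal exponent turns out to be
$$r_\rho=\min_{0\le v\le\gamma/(1-2\rho)}\Big\{\frac{1+\alpha v}2+J(y_\tau-v)-\tau\Big\}.\tag{6}$$
The first term describes how accurately the frequency of shocks of size $n^v$ can be estimated. The remaining terms describe the influence of one such shock on the risk measure.

**Theorem 3.** *Let $F_n\to F$ weakly, with all these laws in $\mathcal H(\gamma,\rho,B)$. Suppose that the innovations have law $F_n$ when the sample size is $n$, and that (L) and (V) hold. Compute the exponents (6) from $F$, and let $\delta>0$.*

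*(i) If $r_0>0$, then $\widehat R_p(\widehat F)/R-1=O_{\mathbb P}(n^{-r_0+\delta})$.*

*(ii) If $\rho<0$, then $\widehat R_p(\widetilde F)/R-1=O_{\mathbb P}(n^{-r_\rho+\delta})$.*

**Theorem 4.** *Let $F\in\mathcal H(\gamma,\rho,B_0)$ with $\rho\le0$, let $B>B_0$ and $\delta>0$, and assume (L). There is a sequence $F_n\to F$ in $\mathcal H(\gamma,\rho,B)$ such that every estimator $\overline R_n$ satisfies*
$$\liminf_{n\to\infty}\ \max_{G\in\{F,F_n\}}\mathbb P_G\big(|\overline R_n/R_G-1|>n^{-r_\rho-\delta}\big)\ge\frac12,$$
*where $R_G$ is the target under the innovation law $G$. This holds even if $\overline R_n$ may use $a,b,c,\gamma,\sigma_1$ and $\varepsilon_1,\dots,\varepsilon_n$.*

When the coefficients and $\sigma_1$ are known, (V) is trivial, so $r_\rho$ is the local minimax exponent at every such $F$ whenever it is positive. Estimating them does not change the exponent as long as (V) holds. Formula (6) has the following consequences.

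- **Short horizons.** If $\eta=0$, then $r_\rho=\max\{(1-\tau)/2,\,-\rho/(1-2\rho)\}$, as for one day.

- **Beyond the Hall–Welsh exponent.** If $\eta>0$, the supremum defining $J(y_\tau)$ is attained at a unique $s_\tau\in[\kappa,\alpha)$, and $J(y_\tau-v)\ge\tau-s_\tau v$. Hence
$$r_\rho\ge\min\Big\{\frac12,\frac{1-\gamma s_\tau-\rho}{1-2\rho}\Big\}>\frac{-\rho}{1-2\rho}.\tag{7}$$
In particular $r_0>0$: FHS converges at a polynomial rate at every polynomial level, without regular variation.

- **The parametric exponent.** For $\eta>0$, we have $r_\rho=1/2$ exactly when $s_\tau\le\alpha/2$. With $\lambda=\log m$, this means that $\kappa\le\alpha/2$ and $\tau\le\eta[(\alpha/2)\lambda'(\alpha/2)-\lambda(\alpha/2)]$.

- **The value of tail modelling.** If the minimum defining $r_0$ is attained in $[0,\gamma/(1-2\rho)]$, then $r_0=r_\rho$ and no extrapolation improves on the exponent of FHS. Otherwise the second-order condition strictly increases the minimax exponent.

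## 4 Scope of the results

The estimators use the exact law of the simulated loss, so Monte Carlo error is not included. Theorems 3 and 4 identify rates up to factors $n^{o(1)}$. At a fixed horizon, Theorems 1 and 2 rest on approximations on the scale $\log n$, and their limits may be approached slowly. We make no claim about finite-sample performance.

# Supplementary Material

## A Estimation of the volatility

Consider a fixed stationary model whose coefficients are interior to a compact parameter set. Gaussian quasi-maximum likelihood is root-$n$ consistent when $\mathbb E\varepsilon^2=1$ and $\gamma<1/4$ (Francq and Zakoïan, 2004). Non-Gaussian quasi-likelihoods use other scale conventions and need fewer moments (Berkes and Horváth, 2004).

Any root-$n$ consistent estimator gives (V), provided the fitted recursion is started from a fixed value $N=\lceil(\log n)^2\rceil$ days before the first residual used. Indeed,
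$$\sigma_t^2=\sum_{j=0}^{N-1}b^j(c+aY_{t-1-j}^2)+b^N\sigma_{t-N}^2,$$
and the same identity holds with hats. The two sums have positive terms, so their ratio is $1+O_{\mathbb P}(N/\sqrt n)$ uniformly in $t$. Since $\mathbb EY_t^2<\infty$ and $\widehat b\to b<1$, the maxima of $\sigma_t^2$ and $\widehat\sigma_t^2$ are $O_{\mathbb P}(n)$. Both remainders are therefore $o_{\mathbb P}(1/n)$, while $\sigma_t^2\ge c$.

## B Mathematical proofs

The recursion for $\mathbb E\sigma_t^2$ shows that $\sigma=\sigma_{n+1}$ is tight. We may thus restrict $\sigma$ to a compact subset of $[\sqrt c,\infty)$. Lemmas 1, 2, 3 and 5 are deterministic. They hold along every sequence satisfying their assumptions, hence uniformly, and we apply them to random inputs on events where those assumptions hold. Constants $C$ do not depend on $n$.

For shocks $e_1,\dots,e_h$, put
$$A_j=(ae_j^2+b)^{1/2},\qquad V_1=\sigma,\qquad V_{j+1}=(c+A_j^2V_j^2)^{1/2},\qquad S=\sum_{j=1}^hV_je_j.$$
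When the shocks are independent with law $G$, write $\Pi_G(x)=\mathbb E(S-x)_+$ and $m_G(s)=\mathbb EA_1^s$. We write $\Pi$ when $G$ is the true law. Hats on $V_j$, $S$ and $\Pi_G$ mean that each of $a,b,c,\sigma$ has been multiplied by a factor in $[1-\omega,1+\omega]$, where $h\omega\le1/2$.

Let $g_s(e)=\int_0^e(1+|z|)^{s-1}dz$. Identifying laws with distribution functions, define
$$W_s(G,G')=\int(1+|e|)^{s-1}|G(e)-G'(e)|\,de=\min\mathbb E|g_s(X)-g_s(X')|.$$
The minimum is over couplings of $G$ and $G'$, and the quantile coupling attains it. Note that $|m_G(s)-m_{G'}(s)|\le CW_s(G,G')$.

### B.1 Auxiliary results

**Lemma 1.** *Let $1\le s<\alpha$, $x>0$ and $\mu=\max(1,m_G(s),m_{G'}(s))<\infty$. With $C$ independent of $s$, $h$ and $x$,*
$$x\,\mathbb P_G\Big(\sum_jV_j|e_j|>x\Big)+\Pi_G(x)\le Ch^Cx^{1-s}\mu^h,\tag{8}$$
$$|\widehat\Pi_{G'}(x)-\Pi_G(x)|\le Ch^Cx^{1-s}\big\{\mu^{h-1}W_s(G,G')+\omega\mu^h\big\}.\tag{9}$$
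*If $h\ge2$, $s\ge2$, and both laws give mass at most $B'z^{-\alpha}$ to $\{|e|>z\}$ for all $z>0$, then $\mu^{h-1}$ may be replaced by $\mu^{h-2}$ in (9), with $C$ depending on $B'$.*

*Proof.* Let $T=\sum_IA_I$, where $I$ ranges over the nonempty intervals of $\{1,\dots,h\}$ and $A_I=\prod_{j\in I}A_j$. From $V_{j+1}\le\sqrt c+A_jV_j$ we get $\sum_jV_jA_j\le CT$, and so $\sum_jV_j|e_j|\le CT$. Minkowski's inequality gives $\mathbb ET^s\le h^{2s}\mu^h$. Since $\chi(z):=z\mathbb 1\{z>x\}\le z^sx^{1-s}$, we obtain (8).

By induction, $(1-\omega)^j\le\widehat V_j/V_j\le(1+\omega)^j$. Thus $|\widehat S-S|\le Ch\omega T$ and
$$|(\widehat S-x)_+-(S-x)_+|\le Ch\omega\,\chi(CT).$$
This accounts for the second term in (9).

Next, $|\partial\log V_{i+1}/\partial e_i|\le\sqrt a/A_i$ and $0\le\partial\log V_{j+1}/\partial\log V_j\le1$. Hence $|\partial S/\partial e_i|\le CT/A_i$. Using $T\le h^2\max_IA_I$ and $A_I\le CA_iA_{I\setminus\{i\}}$, we find
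$$\Big|\frac{\partial(S-x)_+}{\partial e_i}\Big|\le\frac1{A_i}\sum_I\chi\big(Ch^2A_iA_{I\setminus\{i\}}\big).$$
Integrate each other coordinate against $G$ or $G'$. The resulting function of $e_i$ has derivative at most $Ch^Cx^{1-s}\mu^{h-1}(1+|e_i|)^{s-1}$ in absolute value. Replacing $G$ by $G'$ one coordinate at a time, as in Lindeberg's method, proves (9).

Under the additional assumptions, $\mathbb P(A_j>z)\le Cz^{-s}$ for all $z>0$. As $s\ge2$, this gives $\mathbb E\chi(tA_j)\le Ct^sx^{1-s}$ for all $t>0$. Use this bound for one coordinate of $I\setminus\{i\}$, if there is one. At most $h-2$ factors $\mu$ remain. □

We also record a bound on the mean. If $G$ is the true law, $W_1(G,G')\to0$ and $\omega\to0$, then eventually the perturbed $A_j$ have mean less than 1 under $G'$, because $m(1)<1$. Then $\mathbb E\widehat V_j\le Cj$, and
$$|\mathbb E_{G'}\widehat S|\le Ch^2W_1(G,G').\tag{10}$$

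In Lemmas 2 and 3, condition (L) holds and the true laws are $F_n\to F$ in $\mathcal H(\gamma,0,B)$. Uniform integrability gives $m_{F_n}(s)\to m(s)$ for $s<\alpha$.

**Lemma 2.** *Let $y>0$ and $x=n^{y+o(1)}$. Then $\Pi(x)=n^{y-J(y)+o(1)}$ and $\mathbb P(\sum_jV_j|e_j|>x)\le n^{-J(y)+o(1)}$. Moreover, for $0<v<y$,*
$$\mathbb E[(S-x)_+\mathbb 1\{e_h>n^v\}]\ge n^{y-\alpha v-J(y-v)-o(1)}.\tag{11}$$

*Proof.* The upper bounds follow by optimising (8) over fixed $s$, taking $s<\kappa$ if $\eta=\infty$. The lower bound on $\Pi$ follows from (11) as $v\downarrow0$. To prove (11), write $S=S'+V_he_h$ and fix $0<\delta<v$.

Suppose that $\eta=0$. Then $|S'|\le n^y$ with probability tending to 1, and $V_h\ge\sqrt c$. If also $e_h>n^{y+\delta}$, then $S-x\ge n^y$ for large $n$. The left side of (11) is thus at least $C^{-1}n^{y-\alpha(y+\delta)}$. Let $\delta\downarrow0$.

Suppose that $\eta>0$. We claim that, for $w>0$,
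$$\mathbb P(V_h>n^w)\ge n^{-J(w)-o(1)}.\tag{12}$$
Let $\lambda=\log m$. If $w<\eta\lambda'(\kappa)$, set $s=\kappa$ and $t=w/\lambda'(\kappa)$. Otherwise set $t=\eta$ and choose $s\in[\kappa,\alpha)$ with $t\lambda'(s)=w$. In both cases $J(w)=sw-t\lambda(s)$.

Choose $j\le h-1$ with $j\sim t\log n$, so that $V_h\ge\sqrt c\,A_{h-j}\cdots A_{h-1}$. Under the law proportional to $A^s\,dF_n$, the variable $\log A$ has mean tending to $\lambda'(s)$ and bounded variance. By Chebyshev's inequality, the product lies in $[n^{w-\delta'},n^{w+\delta'}]$ with tilted probability tending to 1, for any $\delta'>0$. The original probability of this event is then at least $\frac12m_{F_n}(s)^jn^{-s(w+\delta')}$. Since $w$ and $\delta'$ are arbitrary and $J$ is continuous, (12) follows.

Now take $w=y-v+\delta$. By the upper bound, $\mathbb P(|S'|>n^{w+\delta})\le n^{-J(w)-\kappa\delta+o(1)}$. The event $\{V_h>n^w,\ |S'|\le n^{w+\delta}\}$ therefore has probability at least $n^{-J(w)-o(1)}$. It is independent of $\{e_h>n^v\}$, and on the intersection $S-x\ge n^y$ for large $n$. Letting $\delta\downarrow0$ proves (11). □

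**Lemma 3.** *Let $\Psi(x)=x+\Pi(x)/p$. There is $\delta_n\to0$ such that $I_n=[n^{y_\tau-\delta_n},n^{y_\tau+\delta_n}]$ contains $\xi$, $\mathrm{ES}$ and all minimisers of $\Psi$, and has the following property. Suppose that a loss $S^*$, with transform $\Pi^*$ and risk measure $R^*$, satisfies*
$$|\mathbb ES^*|\le\zeta_nR\qquad\text{and}\qquad|\Pi^*-\Pi|\le\zeta_n(pR+\Pi)\ \text{ on }I_n,$$
*where $\zeta_n\to0$. Then $|R^*/R-1|\le3\zeta_n$ for large $n$.*

*Proof.* Since $\mathbb ES=0$, Lemma 2 and (1) give $\xi=n^{y_\tau+o(1)}$. They also give $\Psi(n^{y_\tau})=n^{y_\tau+o(1)}$ and, as $\kappa>2$, $\Psi(n^{y_\tau\pm\delta})\ge n^{y_\tau+\delta-o(1)}$ for small $\delta>0$. Convexity then locates the minimisers and the minimum of $\Psi$. Let $\delta_n\to0$ slowly enough that, in addition, $\Psi\ge2\,\mathrm{ES}$ at both ends of $I_n$.

The function $x\mapsto x-\mathbb ES^*-(1-2p)\Pi^*(x)/p$ has slope at least 1, and its absolute value at $\xi$ is at most $3\zeta_n\xi$. This settles the expectile.

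For the Expected Shortfall, $\Psi^*(x)=x+\Pi^*(x)/p$ satisfies $|\Psi^*-\Psi|\le2\zeta_n\Psi$ on $I_n$. By convexity its minimum is attained in $I_n$, and so lies between $(1-2\zeta_n)\mathrm{ES}$ and $(1+2\zeta_n)\mathrm{ES}$. □

We turn to the residuals. Let $F^e$ be the empirical law of the true innovations. Let $Q$, $Q^e$ and $\widehat Q$ be the quantile functions of $F_n$, $F^e$ and $\widehat F$. Write $\varepsilon_t=Q(1-U_t)$ with $U_t$ uniform. Represent the order statistics $U_{i,n}$ as ratios of sums of exponential variables. The strong law and the law of the iterated logarithm give
$$\max_i\frac i{nU_{i,n}}=O_{\mathbb P}(1),\qquad\max_i\sqrt i\,\Big|\log\frac{nU_{i,n}}i\Big|=O_{\mathbb P}(\sqrt{\log\log n}).\tag{13}$$
The left tail is treated in the same way. Binomial moment bounds give
$$\mathbb E|F^e(e)-F_n(e)|\le C\min\{n^{-1/2}(1+|e|)^{-\alpha/2},\,(1+|e|)^{-\alpha}\}.\tag{14}$$
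Under (V), $|\widehat Q-Q^e|\le2\omega_n|Q^e|$. Since $\mathbb E(1+|\varepsilon|)^s\le C/(\alpha-s)$,
$$W_s(\widehat F,F^e)=O_{\mathbb P}\big(\omega_n/(\alpha-s)\big).\tag{15}$$
If $k\to\infty$ and $k/n\to0$, then $|Q|$ and $|Q^e|$ are at most $C(n/k)^\gamma$ on $(k/n,1-k/n)$, with probability tending to 1. Fubini's theorem, (14) on this range and (15) yield
$$\int_{k/n}^{1-k/n}|g_s(\widehat Q)-g_s(Q)|=O_{\mathbb P}\Big(n^{-1/2}\int_{k/n}^1u^{-\gamma s-1/2}du+\frac{\omega_n}{\alpha-s}\Big).\tag{16}$$
In (15) and (16), $s\in[1,\alpha)$ may depend on $n$.

**Lemma 4.** *In the setting of Theorem 3, fix $s\in[1,\alpha)$ and put*
$$\varphi_\rho(s)=\min\Big\{\frac12,\frac{1-\gamma s-\rho}{1-2\rho}\Big\}.$$
*Then $W_s(\widehat F,F_n)\le n^{-\varphi_0(s)+o_{\mathbb P}(1)}$. If $\rho<0$, then $W_s(\widetilde F,F_n)\le n^{-\varphi_\rho(s)+o_{\mathbb P}(1)}$.*

*Proof.* For the first claim, integrate (14), splitting at $|e|=n^\gamma$, and add (15).

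For the second, let $k_0=\lfloor n^{-2\rho/(1-2\rho)}\rfloor$, $u_0=k_0/n$ and $\zeta=\sqrt{(\log n)/k_0}$. Uniformly over the class,
$$\log Q(1-u)=\gamma l_++\gamma\log(1/u)+O(u^{-\rho})\quad\text{as }u\to0.\tag{17}$$
For $i\le k_0$, both $(i/n)^{-\rho}$ and $\omega_n$ are $O(k_0^{-1/2})$. By (13), the pair $(\gamma l_+,\gamma)$ therefore satisfies the inequalities in (5) for all $i\le k_0$, with probability tending to 1. On this event $\widehat k\ge k_0$.

Comparing the selected line with this one at $i=k_0$ and $i=\lceil k_0/2\rceil$ gives
$$|\log\widetilde Q(1-u)-\log Q(1-u)|\le C\zeta\,(1+\log(u_0/u)),\qquad u<u_0.$$
The contribution of these $u$ to $\int_0^1|g_s(\widetilde Q)-g_s(Q)|$ is thus at most
$$C\zeta\int_0^{u_0}u^{-\gamma s}(1+\log(u_0/u))(u_0/u)^{C\zeta}du\le C\zeta u_0^{1-\gamma s}\le n^{-\varphi_\rho(s)+o(1)}.$$

For $k_0<i\le\widehat k$ we have $z_i\le C(n/i)^\gamma$. On the $i$th quantile cell, (5) shows that $\widetilde Q$ differs from $z_i$ by a relative amount at most $C\sqrt{(\log n)/i}$. These cells contribute at most
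$$C\sqrt{(\log n)/n}\int_{u_0}^1u^{-\gamma s-1/2}du=n^{-\varphi_\rho(s)+o(1)}$$
to $\int|g_s(\widetilde Q)-g_s(\widehat Q)|$. The left tail is identical, and (16) with $k=k_0$ completes the proof. □

**Lemma 5.** *Fix $h\ge2$ and $w\in(0,\infty]$, and let $x=x_n\to\infty$. Let $S$ be built from coefficients converging to $(a,b,c)$, a starting volatility $\sigma$ bounded away from 0 and $\infty$, and shocks with laws $G_n$ such that:*

*(a) $\sup_{n,z}z^\alpha G_n(|e|>z)<\infty$;*

*(b) $z^\alpha G_n(\pm e>z)\to C_\pm$ uniformly on $[x^{w_1},x^{w_2}]$, whenever $0<w_1<w_2<w$;*

*(c) $G_n(|e|>x^{w'})=0$ eventually, whenever $w'>w$.*

*Put $u_i=\log A_i/\log x$. If $f$ is continuous and $|f(u)|\le C(1+e^{u_1+\dots+u_h})$ on $[-1,\infty)^h$, then*
$$\frac{\mathbb E[(S-x)_+f(u)]}{D_h\sigma^\alpha x^{1-\alpha}(\log x)^{h-1}}\to\mathbb E\big[f(Z)\mathbb 1\{\max_iZ_i\le w\}\big].$$

*Proof.* Write $\ell=\log x$, $\bar u=u_1+\dots+u_{h-1}$ and $M=A_1\cdots A_{h-1}=x^{\bar u}$. Let $\nu_n$ be the image of $\ell^{-1}A^\alpha dG_n$ under $e\mapsto\log A/\ell$. By (a) and integration by parts,
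$$\int_{z<A\le z'}A^\alpha dG_n=\alpha\int_z^{z'}t^{\alpha-1}G_n(A>t)\,dt+O(1).$$
Hence $\nu_n((u,u'])\le C(u'-u+1/\ell)$. The measure $\nu_n$ is carried by $[-C/\ell,\infty)$, and by (b) and (c) it converges vaguely to $K$ times Lebesgue measure on $(0,w)$.

The quantity $x^{\alpha-1}\ell^{1-h}\mathbb E[(S-x)_+f(u)]$ is the integral of
$$\psi_n=x^{\alpha-1}M^{-\alpha}\,\mathbb E[(S-x)_+f(u)\mid e_1,\dots,e_{h-1}]$$
against $\prod_{i<h}\ell^{-1}A_i^\alpha G_n(de_i)$. Since $h$ is fixed, $|S|\le xH$ with $H=CMA_h/x$. On $\{H>1\}$ we have $|f(u)|\le CH$. Thus $(S-x)_+|f(u)|\le CxH^2\mathbb 1\{H>1\}$, and (a) with $\alpha>2$ gives
$$|\psi_n|\le C\min\{1,x^{-(\alpha-2)(\bar u-1)}\}.$$

Fix $\delta>0$. The region $\bar u>1+\delta$ contributes $o(1)$. In its complement, the set where $\min_{i<h}u_i<\delta$, or $|1-\bar u|\le\delta$, or $|1-\bar u-w|\le\delta$, contributes $O(\delta)+o(1)$.

On what remains, $V_h\sim\sigma M$ and $|S-V_he_h|\le CM=o(x)$, uniformly. So $(S-x)_+=V_h(e_h-z)_+$ with $z\sim x^{1-\bar u}/\sigma$. If $1-\bar u>w+\delta$, this vanishes by (c). Otherwise (a) and (b) give $\mathbb E(e_h-z)_+\sim C_+z^{1-\alpha}/(\alpha-1)$. For large fixed $t$, the values $e_h>tz$ contribute $O(t^{2-\alpha})$ to $\psi_n$, while $u_h=1-\bar u+o(1)$ when $z<e_h\le tz$. Therefore, uniformly,
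$$\psi_n=\frac{C_+\sigma^\alpha}{\alpha-1}f(u_1,\dots,u_{h-1},1-\bar u)+o(1).$$
Let $n\to\infty$ and then $\delta\downarrow0$. Since $(Z_1,\dots,Z_{h-1})$ has constant density $(h-1)!$, the result follows. □

### B.2 Proofs of the main results

*Proof of Proposition 1.* The first claim is part of Lemma 3. For the second, define $x_n$ by
$$D_h\sigma^\alpha x_n^{-\alpha}[\gamma\log(1/p)]^{h-1}=p.$$
Lemma 5 with $G_n=F$, $w=\infty$ and $f=1$ gives $\Pi(tx_n)/(px_n)\to t^{1-\alpha}$ for all $t>0$. By monotonicity and convexity in (1),
$$\xi/x_n\to1,\qquad\mathrm{ES}/x_n\to\min_{t>0}(t+t^{1-\alpha}).\tag{18}$$
The first limit is the stated formula. □

*Proof of Theorem 1.* By passing to subsequences, it is enough to treat three cases. Note that $1-\Phi_h(\tau)\le h(1-1/\tau)_+^{h-1}\to0$ as $h\to\infty$.

*Case 1: $h$ is fixed.* Take $x=tx_n=n^{\gamma\tau+o(1)}$. By (13), (P) and (V), the law $\widehat F$ satisfies (a) of Lemma 5 with an $O_{\mathbb P}(1)$ bound. It satisfies (b) and (c) in probability, with $w=1/\tau$. Hence
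$$\widehat\Pi_{\widehat F}(tx_n)/(px_n)\xrightarrow{\mathbb P}\Phi_h(\tau)\,t^{1-\alpha}\qquad\text{for all }t>0.$$
The simulated loss has mean $o_{\mathbb P}(1)$ by (10).

If $\Phi_h(\tau)>0$, the argument for (18) gives the same limits multiplied by $\Phi_h(\tau)^\gamma$. If $\Phi_h(\tau)=0$, it shows that $\widehat R_p(\widehat F)\le tx_n$ with probability tending to 1, for every $t>0$. Both risk measures are at least the mean, so the limit is then 0.

When $h>\tau$, we have $p^\circ/p\to\Phi_h(\tau)>0$. By (18), replacing $p$ with $p^\circ$ multiplies $R$ asymptotically by $\Phi_h(\tau)^{-\gamma}$. Applying the result just proved at $p^\circ$ gives the last assertion of the theorem.

*Case 2: $h\to\infty$ and $\eta=0$.* Let $\ell=\gamma\tau\log n$, $s=\alpha-h/\ell$ and $x=n^{\gamma\tau+o(1)}$. Condition (P) gives $m(s)\sim K\ell/h$. Since $n^{-\gamma(\alpha-s)}=e^{-h/\tau}=n^{-o(1)}$, (14) and (15) give
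$$W_s(\widehat F,F)=O_{\mathbb P}(e^{-h/\tau}\ell/h).$$
In particular $\mu=(K\ell/h)(1+o_{\mathbb P}(1))$ in Lemma 1. The refined form of (9) applies by (13), and $x^{\alpha-s}=e^{h+o(h)}$. We obtain
$$|\widehat\Pi_{\widehat F}(x)-\Pi(x)|\le e^{-h/\tau+o_{\mathbb P}(h)}\,x^{1-\alpha}(eK\ell/h)^{h-1}.\tag{19}$$

To bound $\Pi$ from below, suppose that $A_i\ge2$ for all $i<h$ and that $M=A_1\cdots A_{h-1}\le x$. Then $V_{j+1}\ge2V_j$ and $V_j|e_j|\le V_{j+1}/\sqrt a$ for $j<h$. It follows that $|S-V_he_h|\le2V_h/\sqrt a$. Since $V_h\ge\sigma M$, we have $S\ge2x$ as soon as $e_h>Cx/M$. This has conditional probability at least $C^{-1}(M/x)^\alpha$. Thus
$$\Pi(x)\ge C^{-1}x^{1-\alpha}\,\mathcal U^{*(h-1)}(\log x),\qquad\mathcal U(w)=\mathbb E[A^\alpha\mathbb 1\{\log2\le\log A\le w\}],$$
where $*$ denotes Stieltjes convolution.

By (P), $\mathcal U(w)\sim Kw$. For each $K'<K$ there is therefore $w_0$ with $\mathcal U(w)\ge K'(w-w_0)_+$ for all $w$. Convolution preserves this inequality, so
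$$\mathcal U^{*(h-1)}(\log x)\ge\frac{[K'(\log x-(h-1)w_0)]^{h-1}}{(h-1)!}.$$
As $h=o(\ell)$ and $K'$ is arbitrary, Stirling's formula gives $\Pi(x)\ge e^{-o(h)}x^{1-\alpha}(eK\ell/h)^{h-1}$. With (19), this shows that $\widehat\Pi_{\widehat F}/\Pi\to1$ uniformly on $I_n$, in probability. Lemma 3 and (10) give consistency.

*Case 3: $\eta>0$.* Here $r_0>0$ by (7), and consistency follows from Theorem 3(i), which is proved independently below. □

*Proof of Theorem 2.* Let $G$ be constructed like $F^\star$, but with the true $\gamma$. Put $L=\log n$ and $s=\alpha-1/L$. We have $nU_{k+1,n}/k=1+O_{\mathbb P}(k^{-1/2})$. By (17) and the assumptions on $k$, the quantiles of $G$ and $F$ then have ratio $1+O_{\mathbb P}(k^{-1/2})$, uniformly on both tails of mass $k/n$. Since $\int_0^{k/n}u^{-\gamma s}du\le CL$, (16) gives
$$W_s(G,F)=O_{\mathbb P}(L/\sqrt k).$$

The law $G$ satisfies the conditions of Lemma 5 with $w=\infty$, in probability. For $x=n^{\gamma\tau+o(1)}$ we have $\mu=O_{\mathbb P}(L)$, $x^{\alpha-s}=O(1)$ and $\Pi(x)\asymp x^{1-\alpha}L^{h-1}$. The refined form of (9) therefore yields
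$$\widehat\Pi_G(x)/\Pi(x)=1+O_{\mathbb P}(k^{-1/2}+\omega_nL)=1+O_{\mathbb P}(k^{-1/2}).\tag{20}$$

Let $d=\alpha-1/\overline\gamma=O_{\mathbb P}(k^{-1/2})$. The density of $(F^\star)^{\otimes h}$ with respect to $G^{\otimes h}$ is $\exp\{dX+O(|d|)\}$. Here $X=\sum_i\log^+(|e_i|/t_\pm)$, with the threshold chosen according to the sign of $e_i$. As $\log t_\pm\sim\gamma\vartheta L$, we have, uniformly in the shocks,
$$X/\log x=\sum_i(u_i-\vartheta/\tau)_++o_{\mathbb P}(1).$$
Also $|e^{dX}-1-dX|\le C(d\log x)^2e^{u_1+\dots+u_h}$ once $|d|\log x\le1/2$.

Apply Lemma 5 to $f=1$, to $f=\sum_i(u_i-\vartheta/\tau)_+$ and to $f=e^{u_1+\dots+u_h}$. Since $\mathbb P(Z_1>z)=(1-z)^{h-1}$, we have $\mathbb E\sum_i(Z_i-\vartheta/\tau)_+=(1-\vartheta/\tau)^h$. Combining this with (20) gives
$$\frac{\widehat\Pi_{F^\star}(x)}{\Pi(x)}=1+\alpha\Delta+o_{\mathbb P}(L/\sqrt k),\qquad\Delta=(\overline\gamma-\gamma)\log(1/p)\Big(1-\frac\vartheta\tau\Big)^h.$$

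Lemma 5 and convexity of $\Pi$ imply $x\,\mathbb P(S>x)/\Pi(x)\to\alpha-1$ along all such $x$. Hence
$$\frac{\Pi((1+\Delta)x)}{1+\Delta}=\Pi(x)\{1-\alpha\Delta+o_{\mathbb P}(L/\sqrt k)\}.$$
The simulated loss divided by $1+\Delta$ thus has transform $\Pi\,(1+o_{\mathbb P}(L/\sqrt k))$ on $I_n$. Its mean is $O_{\mathbb P}(L/\sqrt k)$, by (10) and $W_1(F^\star,G)=O_{\mathbb P}(k^{-1/2})$. As $R\to\infty$, Lemma 3 gives
$$\widehat R_p(F^\star)/R=1+\Delta+o_{\mathbb P}(L/\sqrt k).$$
Conclude using $\log(k/(np))\sim(1-\vartheta/\tau)\log(1/p)$. □

*Proof of Theorem 3.* Insert (4) into (6). The resulting expression is affine in $v$ on a compact interval. It is concave and continuous in $s$ on the interval where $\eta\Lambda(s)<\infty$. The minimax theorem of Sion (1958) allows the minimum and the supremum to be exchanged, which gives
$$r_\rho=\sup_{1\le s<\alpha}\{\varphi_\rho(s)+sy_\tau-\eta\Lambda(s)-\tau\}.$$

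Consider (ii), where $r_\rho>0$, and assume without loss that $\delta<r_\rho$. Fix $s$ achieving the supremum to within $\delta/2$, with $s<\kappa$ if $\eta=\infty$. By Lemma 4, $m_{\widetilde F}(s)\to m(s)$ in probability. So $\mu^h=n^{\eta\Lambda(s)+o_{\mathbb P}(1)}$ in Lemma 1. Since $\varphi_\rho(s)\le1/2$, (9) gives, uniformly on $I_n$,
$$|\widehat\Pi_{\widetilde F}-\Pi|\le n^{(1-s)y_\tau+\eta\Lambda(s)-\varphi_\rho(s)+o_{\mathbb P}(1)}\le n^{-r_\rho+\delta/2+o_{\mathbb P}(1)}\,pR.$$
By (10) and $\varphi_\rho(1)=1/2$, the simulated mean is at most $n^{-1/2+o_{\mathbb P}(1)}$ in absolute value. As $r_\rho\le1/2$, Lemma 3 proves (ii). The same argument with $\widehat F$ and $\varphi_0$ proves (i). □

*Proof of Theorem 4.* Write $r(v)$ for the expression minimised in (6). It is continuous, and it increases for $v\ge y_\tau$ because $\alpha>2$. Choose $v$ with
$$0<v<\min\{y_\tau,\gamma/(1-2\rho)\}\qquad\text{and}\qquad r(v)<r_\rho+\delta/2.$$
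Let $t=n^v$ and $\zeta=n^{-(1-\alpha v)/2}/\log n$, and define
$$\frac{dF_n}{dF}(e)=\frac{1+\zeta\mathbb 1\{e>t\}+\zeta'\mathbb 1\{e<-t\}}{N_n}.$$
Here $\zeta'\asymp\zeta$ is chosen so that $F_n$ is centred, and $N_n=1+O(\zeta t^{-\alpha})$ is the normalising constant.

The logarithm of each tail changes by $O(\zeta)$, and this change is constant beyond $t$. Our choice of $v$ gives $\zeta=o(t^{\alpha\rho})$. Thus $F_n\in\mathcal H(\gamma,\rho,B)$ for large $n$, and $F_n\to F$. For the finitely many other $n$, set $F_n=F$.

The chi-square divergence of $F_n$ from $F$ is $O(\zeta^2t^{-\alpha})=o(1/n)$. The two laws of $(\sigma_1,\varepsilon_1,\dots,\varepsilon_n)$ are therefore at total variation distance $o(1)$. Moreover, $\sigma_{n+1}$ is the same function of this vector under both.

It remains to separate the targets. All the perturbation terms are nonnegative, so
$$\Pi_{F_n}(x)\ge N_n^{-h}\big\{\Pi_F(x)+\zeta\,\mathbb E_F[(S-x)_+\mathbb 1\{e_h>t\}]\big\}.$$
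Let $x=n^{y_\tau+o(1)}$. By Lemma 2, the normalisation costs at most $\zeta n^{y_\tau-\alpha v-\tau+o(1)}$. By (11), the last term is at least $\zeta n^{y_\tau-\alpha v-J(y_\tau-v)-o(1)}$. It dominates, because $J(y_\tau-v)<\tau$. Hence
$$\Pi_{F_n}(x)-\Pi_F(x)\ge n^{y_\tau-\tau-r(v)-o(1)}.\tag{21}$$

For the Expected Shortfall, take $x$ to be a minimiser in (1) under $F_n$, which Lemma 3 permits. Then $R_{F_n}-R_F\ge(\Pi_{F_n}(x)-\Pi_F(x))/p$.

For the expectile, take $x=R_{F_n}$ and put $p'=p/(1-2p)$. The decreasing function $z\mapsto\Pi_F(z)-p'z$ vanishes at $R_F$, and equals $\Pi_F(x)-\Pi_{F_n}(x)<0$ at $x$. To the right of $R_F$, its slope is at most $p'+\mathbb P_F(S>R_F)\le n^{-\tau+o(1)}$ in absolute value.

In both cases (21) gives $R_{F_n}/R_F-1\ge n^{-r(v)-o(1)}$, uniformly for $\sigma$ in compact sets. For large $n$, no number is within relative error $n^{-r_\rho-\delta}$ of both targets. By tightness of $\sigma_{n+1}$ and the total variation bound, the two error probabilities sum to at least $1-o(1)$. □
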